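# Ghost Fleets of Constant-Velocity Targets in the Plane, with Application to Passive Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fixed radar network can identify every finite fleet of targets from exact but unlabeled measurements collected over time. The targets move in the plane at constant nonzero velocities and are counted with multiplicity. Three bistatic links never suffice, even when supplemented by any finite number of monostatic radars and direction finders. Four links with distinct midpoints and pairwise incommensurable directions always suffice. For one receiver and three transmitters in any position, we construct two indistinguishable fleets of at most 11,264 targets each, with no repeated targets for almost every geometry. For one receiver and any number of transmitters, we decide identifiability for all transmitter bearings and almost all distances.

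## 1. Introduction

A passive radar measures the bistatic range and Doppler shift of echoes from broadcast transmitters. It is not told which echoes from different transmitters belong to the same aircraft, so range ellipses may intersect where no aircraft is present. Tobias and Lanterman (2008), modeling a NATO (NC3A) system with one receiver and three transmitters, place birth particles at the consistent intersections and leave a Probability Hypothesis Density filter to discard the ghosts over later scans. In their companion study of multipath, the filter sometimes follows a ghost instead.

This raises a question that precedes the choice of filter. If the measurements were perfect and we could watch forever, would the data determine the targets?

For planar targets with constant nonzero velocities, counted with multiplicity, the answer with three transmitters is always no. For almost every placement of its antennas, a network determines every finite fleet if and only if it has at least four bistatic links. Monostatic radars and separate direction finders contribute nothing toward this count.

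### 1.1. A Simple Example

Suppose every transmitter lies on one of $N$ equally spaced lines through the receiver. Reflections in these lines generate a dihedral group of order $2N$. Apply this group to one generic aircraft, placing the $N$ rotated copies in one fleet and the $N$ reflected copies in another. Reflection in a transmitter's baseline preserves that transmitter's measurements and exchanges the fleets. The two fleets therefore produce identical data forever. This is the odd-function construction familiar from the circular Radon transform (Agranovsky and Quinto, 1996).

The NC3A geometry is close to the case $N=7$. Its baselines have directions $-11.48^\circ$, $37.88^\circ$ and $65.11^\circ$, each within $1.1^\circ$ of a line at $-12.5^\circ+m\cdot180^\circ/7$. Reflection in a baseline and reflection in the nearby line differ by a rotation of at most $2.2^\circ$ about the receiver. Within 114 km of the receiver, two fleets of seven aircraft thus have bistatic ranges that agree to 4.4 km. The system's range resolution is about 6.7 km.

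One might expect irregular bearings to remove all exact ambiguities. With three transmitters, they do not.

### 1.2. Two Kinds of Ambiguity

The first kind of ambiguity concerns one target and one sensor. Rotated or mirrored trajectories can have the same measurements, as is well known in observability analysis (Xiao et al., 2010; Pillon et al., 2016). Yang et al. (2026) give a recent single-target analysis with two bistatic pairs.

The second kind comes from missing labels. It often disappears for generic target configurations, as in unlabeled trilateration (Gkioulekas et al., 2021). We require uniqueness for *all* configurations, which is the setting of discrete tomography. There, $n+1$ projections determine any $n$ points (Rényi, 1952; Heppes, 1956), but no fixed collection of projections determines all finite sets. Matoušek et al. (2008) quantify this tradeoff. Dulio et al. (2006) prove a corresponding impossibility for bearings measured from fixed lattice points, and a recent preprint gives sharp ghost counts for one scan by three direction finders (arXiv:2612.18349).

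We know of no earlier treatment of arbitrary fleets observed over time by bistatic links. In contrast with tomography, the number of sensors needed does not grow with the number of targets.

## 2. A Formal Definition of Ghost Fleets

Identify the plane with $\mathbb C$.

**DEFINITION 1.** A *target* is a trajectory $x(\tau)=p+v\tau$ with $v\ne0$. A *fleet* is a finite multiset of targets.

**DEFINITION 2.** A *bistatic link* has antennas at distinct points $r,t$. It assigns each target the range history
$$R(\tau)=|x(\tau)-r|+|x(\tau)-t|.$$
At every time it reports the multiset of pairs $(R,\dot R)$ of the fleet, with right derivatives used where necessary. A *monostatic radar* is defined in the same way with $r=t$. A *direction finder* reports the multiset of bearings from its site, omitting any target at that site. A *network* is a finite collection of such sensors. No associations between sensors are reported.

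**DEFINITION 3.** A *ghost pair* consists of two different fleets that give every sensor the same report at every time. A network without a ghost pair is *ghost-free*.

A *weighting* is a finitely supported integer function on targets. Call it *invisible* to a sensor if its positive and negative parts give that sensor the same reports. A ghost pair exists exactly when some nonzero weighting is invisible to all sensors.

Two directions are *commensurable* if they differ by a rational multiple of $\pi$.

Similarities of the plane act on trajectories. A monostatic radar's measurements are unchanged by rotations about its site, and a direction finder's are unchanged by positive dilations about its site. A bistatic link's measurements are unchanged by the group $V$ of four isometries preserving $\{r,t\}$. These are the identity, the reflection $\rho$ in the baseline, the half-turn $\sigma$ about the midpoint, and the reflection $\rho\sigma$ in the perpendicular bisector.

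**LEMMA 1.** *A weighting is invisible to a bistatic link if and only if it sums to zero on every $V$-orbit.*

*Proof.* Sufficiency is immediate. For necessity, suppose two fleets give the same reports. At each time, some bijection between the fleets matches their ranges. The histories are analytic for large $\tau$. One bijection works at uncountably many large times, and hence at all large times. It remains to show that a history on such a half-line determines a $V$-orbit.

Put $\alpha=(r-p)/v$ and $\beta=(t-p)/v$. Then
$$R(\tau)=|v|\big(|\tau-\alpha|+|\tau-\beta|\big). \tag{1}$$
The asymptote of $R$ determines $|v|$ and $\operatorname{Re}(\alpha+\beta)$. Thus $|\alpha-\beta|=|r-t|/|v|$ is also known.

The functions $1$, $\tau$, and $|\tau-\gamma|$ for $\operatorname{Im}\gamma>0$ are linearly independent on any interval. Indeed, analytic continuation around $\gamma$ changes the sign of $\sqrt{(\tau-\gamma)(\tau-\bar\gamma)}$ and of none of the others. Hence $R$ determines the nonreal members of $\{\alpha,\beta\}$, with multiplicity, each up to conjugation. Any real members are then determined by $\operatorname{Re}(\alpha+\beta)$ and $|\alpha-\beta|$. If both members are nonreal, conjugating just one changes their distance. So $R$ determines the unordered pair $\{\alpha,\beta\}$ up to simultaneous conjugation.

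If $p'+v'\tau$ has the same history, its pair is therefore $\{\kappa(\alpha),\kappa(\beta)\}$, where $\kappa$ is the identity or conjugation. The isometry
$$z\mapsto p'+v'\kappa\big((z-p)/v\big)$$
preserves $\{r,t\}$ and carries the first target to the second. ∎

## 3. Three Links Are Never Enough

### 3.1. Background on Følner Sets

**THEOREM 1.** (von Neumann, 1929; Følner, 1955) *Let $\Gamma$ be a solvable group, $K\subset\Gamma$ a finite set, and $\epsilon>0$. There is a finite nonempty $F\subset\Gamma$ such that $|gF\setminus F|\le\epsilon|F|$ for all $g\in K$.*

The similarities $z\mapsto az+b$ and $z\mapsto a\bar z+b$ form a solvable group, so the theorem applies to all its subgroups. We will compare equations with unknowns on $F$, following the idea by which Tamari (1954) found common multiples in group rings.

### 3.2. Counting Constraints

**LEMMA 2.** *For each sensor $i$, choose a finite or infinite cyclic group $H_i$ of similarities preserving its measurements. Finite groups need not be cyclic. If $\sum_i1/|H_i|<1$, with $1/\infty=0$, then the network has a ghost pair.*

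*Proof.* Let $K$ consist of the elements of the finite groups and a generator of each infinite one. Apply Theorem 1 to the group generated by $K$.

At most $(1/|H_i|+\epsilon)|F|$ cosets $H_i\gamma$ meet $F$. For finite $H_i$, this follows from $|H_iF|\le(1+\epsilon|H_i|)|F|$. For infinite $H_i=\langle g\rangle$, each such coset contains an element $\gamma\in F$ with $g\gamma\notin F$.

Require a function $w:F\to\mathbb Q$ to sum to zero on each of these cosets, for every $i$. For small $\epsilon$, this imposes fewer than $|F|$ homogeneous equations, so there is a nonzero integer solution.

Choose a target $x_0$ whose images under $F$ are distinct. This only requires its line to differ from finitely many mirror lines. Give $\gamma x_0$ the weight $w(\gamma)$. Targets from one coset of $H_i$ have the same measurements at sensor $i$, and their weights cancel. ∎

**THEOREM 2.** *Every network with at most three bistatic links has a ghost pair, regardless of its geometry or its number of monostatic radars and direction finders.*

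*Proof.* Use $V$ for each link, an irrational rotation for each monostatic radar, and a dilation by 2 for each direction finder. The sum in Lemma 2 is at most $3/4$. ∎

## 4. Explicit Ghosts for Three Transmitters

The counting argument gives no explicit size and may produce repeated targets. We now address both points for the passive radar configuration. Put the receiver at $0$ and the transmitters at distinct points $t_i=d_ie^{\mathrm i\phi_i}$, with $d_i>0$. Write $V_i,\rho_i,\sigma_i$ for the symmetries of link $i$.

**THEOREM 3.** *Every system with one receiver and three transmitters has a ghost pair with at most 11,264 targets in each fleet. For almost every geometry, these fleets can be chosen disjoint and without repeated targets.*

*Remark:* The group $V_i$ also preserves the product $R_TR_R$ of the distances to the two antennas. In the omnidirectional, constant-cross-section model, the signal-to-noise ratio is proportional to $(R_TR_R)^{-2}$. The targets matched by each link then have the same detection probabilities and measurement variances as well.

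The proof occupies the next three subsections.

### 4.1. Encoding a Weighting by Polynomials

Introduce symbols $[w]$, $w\in\mathbb C$, with $[w][w']=[w+w']$. Their finite integer combinations form an integral domain, since $\mathbb C$ is a torsion-free abelian group.

Fix a target $x_0$. To an orthogonal linear map $h$, attach a polynomial $f_h(Y)=P_h+Q_hY$ over this ring, interpreted as follows:

- A term $n[w]$ of $P_h$ places weight $n\det h$ on $h(x_0+w)$.
- A term $n[w]$ of $Q_h$ places weight $n\det h$ on $-h(x_0+w)$.

Only finitely many isometries will occur. Choose $x_0$ so that distinct ones give distinct targets.

Define $y(h,i)=[h^{-1}t_i]$. The three symbols at a given $h$ are distinct, and $y(\rho_ih,i)=y(h,i)$. Moreover,
$$\sigma_i\big(-h(x_0+w)\big)=h(x_0+w+h^{-1}t_i).$$
Thus link $i$ cannot distinguish $f_h$ from the constant polynomial $f_h(y(h,i))$. Since $\det(\rho_ih)=-\det h$, we obtain two rules, with $y=y(h,i)$:

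1. The contribution of $h$ is invisible to link $i$ if $f_h(y)=0$.
2. The combined contribution of $h$ and $\rho_ih$ is invisible to link $i$ if $f_h(y)=f_{\rho_ih}(y)$.

### 4.2. Two Hexagons

Form a graph whose vertices carry orthogonal maps. An edge of color $i$ leads from $h$ to $\rho_ih$ and carries the symbol $y(h,i)$. Join the identity $I$ to $\rho_3$ by three internally disjoint paths:

| Path | Edge colors | Edge symbols |
|---|---|---|
| first | $1,2,3,1,2$ | $a_0,\dots,a_4$ |
| second | $2,1,3,2,1$ | $b_0,\dots,b_4$ |
| third | $3$ | $c$ |

The long paths end at $\rho_3$ because a product of three linear reflections is a reflection and so has square $I$. We treat the ten vertices as distinct even if some carry the same map.

Each of the eight interior vertices has one unused color. Denote the corresponding symbols by $a'_1,\dots,a'_4$ and $b'_1,\dots,b'_4$. By the two rules, we need polynomials that vanish at their unused symbols and agree across each edge when evaluated at its symbol.

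For $0\le j\le4$, with $m$ ranging from 1 to 4, put
$$A_j=\prod_{m\le j}(a_m-a'_m)\prod_{m>j}(a_{m-1}-a'_m),$$
and define $B_j$ similarly. These products are nonzero. Set
$$
\begin{aligned}
S_a&=B_0(b_4-a_4)(c-a_0)-B_4(c-a_4)(b_0-a_0),\\
S_b&=A_4(c-b_4)(a_0-b_0)-A_0(a_4-b_4)(c-b_0).
\end{aligned}
$$
At the $m$th interior vertex of the first path, use
$$f=S_a\,(Y-a'_m)\prod_{l<m}(a_l-a'_l)\prod_{l>m}(a_{l-1}-a'_l). \tag{2}$$
Its values at $a'_m,a_{m-1},a_m$ are $0,S_aA_{m-1},S_aA_m$. On the second path, use the same formula with $b$ in place of $a$. At $I$, use
$$
\begin{aligned}
f_I={}&A_0B_0(a_4-b_4)(Y-c)+A_4B_0(b_4-c)(Y-a_0)\\
&+A_0B_4(c-a_4)(Y-b_0).
\end{aligned} \tag{3}
$$
Substitution gives $f_I(a_0)=S_aA_0$ and $f_I(b_0)=S_bB_0$.

Define $f_{\rho_3}$ as the negative of (3) with the subscripts 0 and 4 exchanged. That exchange changes the signs of $S_a$, $S_b$ and $f_I(c)$. Consequently
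$$f_{\rho_3}(a_4)=S_aA_4,\qquad f_{\rho_3}(b_4)=S_bB_4,\qquad f_{\rho_3}(c)=f_I(c).$$
The weighting is therefore invisible to all three links.

Expression (2) is a sum of two products of ten binomials, and (3) is a sum of three. The total absolute weight is at most
$$(8\cdot2+2\cdot3)\,2^{10}=22{,}528.$$
The weights sum to zero, so each fleet has at most 11,264 targets.

### 4.3. Cancellation and Multiplicity

We must ensure that the weighting is nonzero. If all three bearings agree modulo $45^\circ$, Section 1.1 already supplies fleets of four targets. Otherwise, label the transmitters so that $\phi_2$ differs from both other bearings modulo $45^\circ$.

The five rotations in the graph have half-angles
$$0,\quad \phi_2-\phi_1,\quad \phi_2-\phi_3,\quad \phi_1-\phi_2,\quad \phi_1-\phi_3. \tag{4}$$
The last two belong to the second path. Contributions from two vertices can cancel only if their maps agree up to sign. It suffices to find a nonzero polynomial at a rotation whose half-angle is unique modulo $90^\circ$.

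Suppose $S_b\ne0$. Then $f_I$ and the polynomials on the second path are nonzero. If $\phi_1\not\equiv\phi_3\pmod{90^\circ}$, the first entry of (4) is unique. Otherwise, the fourth is unique.

Suppose instead that $S_b=0$. Delete the interior of the second path, making $b_0$ and $b_4$ unused symbols. Take
$$f_I=A_0(c-b_4)(Y-b_0),\qquad f_{\rho_3}=A_0(c-b_0)(Y-b_4),$$
and replace $S_a$ in (2) by $(c-b_4)(a_0-b_0)$. Agreement at $a_4$ is exactly the equation $S_b=0$, and the other conditions are immediate. This smaller weighting is nonzero, since $f_I\neq0$ and its half-angle is now unique. The first assertion of Theorem 3 follows.

For almost every geometry, the ten maps are distinct up to sign. This follows from (4) and from the axes of the five reflections, which are $\phi_1,\phi_2,\phi_3$ and $\phi_3\pm(\phi_1-\phi_2)$.

The 19 symbols are also algebraically independent for almost every geometry. Those of color $i$ are $[d_ie^{\mathrm i(\phi_i-2\psi)}]$, where $\psi$ runs through (4) and the following additional values:

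- $2\phi_1-\phi_2-\phi_3$ for $i=1$;
- $2\phi_2-\phi_1-\phi_3$ for $i=2$;
- $\phi_3-\phi_1$ and $\phi_3-\phi_2$ for $i=3$.

The 19 vectors in brackets are linearly independent analytic functions of the geometry. Each of the countably many nontrivial integer relations among them therefore holds only on a null set.

Now consider independent variables with cyclic indices. In
$$\prod_j(x_j-z_j)-\prod_j(x_{j-1}-z_j), \tag{5}$$
a monomial common to both products must select a shift-invariant set of the $x_j$. It selects all or none, and in both cases it cancels. Up to sign, $S_a$ and $S_b$ have the form (5), so they are nonzero with coefficients in $\{0,\pm1\}$. The remaining factors of (2) use separate variables and preserve this property.

Each product in (3) also has coefficients in $\{0,\pm1\}$. The sum of any two has the form (5), up to sign and a possible factor $A_0$ or $B_0$ in separate variables. The cycles of $x$-variables are the three cycles of the graph. Hence a monomial shared by two products has opposite signs in them, and no monomial occurs in all three. The same holds at $\rho_3$. Every nonzero weight is thus $\pm1$, completing the proof of Theorem 3. ∎

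### 4.4. Adding Conventional Sensors

**COROLLARY 1.** *Any finite collection of monostatic radars and direction finders has a ghost pair without repeated targets. The same holds when the collection is added to almost any system with one receiver and three transmitters.*

*Proof.* The construction gives a finite set $K$ of isometries and signs $e(\kappa)$ such that placing weight $e(\kappa)$ on $\kappa x$ is invisible to the links for every target $x$. If there are no links, take $K=\{I\}$.

Choose an infinite-order symmetry $g_i$ for each conventional sensor, and apply Theorem 1 to $K\cup\{g_i\}_i$. Greedily select $D\subset F$ so that the sets $K\gamma$, $\gamma\in D$, are disjoint and $|D|\ge|F|/|K|^2$. Each subset of $D$ defines a function with value $e(\kappa)$ at $\kappa\gamma$ for the selected $\gamma$, and zero elsewhere.

At most $(1+|K|)\epsilon|F|$ cosets of each $\langle g_i\rangle$ meet $KF$. The coset sums of these functions therefore form integer vectors of length $O(\epsilon|F|)$ and total absolute value $O(|F|)$. There are at most $\exp(O(\epsilon\log(1/\epsilon))|F|)$ such vectors, which is less than $2^{|D|}$ for small $\epsilon$.

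Two subsets have the same sums. The difference of their functions is nonzero and takes values in $\{0,\pm1\}$. Apply it to a target with distinct images, as in Lemma 2. ∎

## 5. Four Links in General Position Are Enough

In this section, the links need not share an antenna.

**THEOREM 4.** *A network containing four bistatic links with distinct midpoints and pairwise incommensurable directions is ghost-free.*

*Remark:* Fix which distinct unordered pairs of antennas form links. Any four satisfy these hypotheses for almost every antenna placement. Theorems 2 and 4 therefore give the four-link criterion stated in the introduction.

*Proof.* We show that every finite nonempty set $S$ of targets has a member $x$ such that
$$V_ix\cap S=\{x\}\quad\text{for some }i\in\{1,2,3,4\}. \tag{6}$$
By Lemma 1, $S$ then cannot be the support of an invisible weighting.

Let $\phi_i$ be the link directions. They are distinct in the rational vector space $\mathbb R/\mathbb Q\pi$. Choose a $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb R$ with $\ell(\pi)=0$ that separates them. Label the links so that $\ell_i=\ell(\phi_i)$ is strictly increasing.

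Call $\ell(\arg v)$ the *level* of a target. The half-turn $\sigma_i$ preserves levels. Both reflections in $V_i$ send level $\lambda$ to $2\ell_i-\lambda$.

Suppose (6) fails for every $x\in S$. Let $\lambda_-$ and $\lambda_+$ be the least and greatest levels in $S$.

If $\lambda_-+\lambda_+>2\ell_2$, the reflections in $V_1$ and $V_2$ send a target of level $\lambda_+$ below $\lambda_-$, and hence outside $S$. Its partners in $S$ for these links must be its images under $\sigma_1$ and $\sigma_2$. The finite set of targets of level $\lambda_+$ in $S$ is then invariant under $\sigma_1\sigma_2$. This is a nonzero translation because the midpoints differ, a contradiction.

Otherwise, $\lambda_-+\lambda_+<2\ell_3$. The reflections in $V_3$ and $V_4$ send level $\lambda_-$ above $\lambda_+$. The same contradiction follows from $\sigma_3\sigma_4$. ∎

### 5.1. Association Without Backtracking

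Given each link's list of exact range histories, property (6) yields a peeling procedure like those used for erasure codes (Luby et al., 2001). For a fleet of $n$ targets:

1. List the at most $4n$ candidates consistent with the histories of link 1.
2. Find an undecided candidate that is the only undecided one in its $V_i$-orbit for some $i$.
3. Set its multiplicity to the count of that history on link $i$, minus the multiplicities already assigned in the orbit.
4. Return to step 2 until every candidate is decided.

Step 2 is always possible by (6). Every assignment is forced, so the procedure recovers the fleet.

### 5.2. Finitely Many Scans

The counting argument of Rényi and Heppes bounds the number of observations required.

**THEOREM 5.** *Under the hypotheses of Theorem 4, reports at any $4n+1$ distinct times distinguish any two different fleets of at most $n$ targets whose lines of flight avoid the antennas.*

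*Proof.* By (1), the difference of two distinct histories on one link has the form $\sum_{j=1}^Jc_j|\tau-\gamma_j|$. Here $J\le4$, the $c_j$ are nonzero, and the $\gamma_j$ are distinct points of the upper half-plane. If $J=1$, the difference has no zeros.

Otherwise, multiply the $2^{J-1}$ functions obtained by changing the signs of $c_2,\dots,c_J$ in every possible way. The product is even in each square root, so it is a polynomial of degree at most 8. It is nonzero, since each factor is a nonzero real-analytic function. Agreement in both range and Doppler gives a multiple root, and so occurs at most four times.

Suppose the fleets agree on all the scans, and cancel their common histories on one link. Any remaining history must agree at each scan with one of at most $n$ different histories from the other fleet. This is possible at no more than $4n$ scans. Hence nothing remains on any link, and Theorem 4 applies. ∎

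## 6. One Receiver and Arbitrarily Many Transmitters

We return to a receiver at $0$ and distinct transmitters $t_i=d_ie^{\mathrm i\phi_i}$, $1\le i\le k$. Theorem 4 leaves open the geometries with fewer than four pairwise incommensurable bearings.

**THEOREM 6.** *This system has a ghost pair whenever*

*(a) $k\le3$;*

*(b) all the bearings are commensurable; or*

*(c) all but one of the transmitters lie on a line through the receiver.*

*For every choice of bearings satisfying none of these conditions, the system is ghost-free for almost every choice of distances $(d_1,\dots,d_k)$.*

*Proof.* Case (a) is Theorem 2, and case (b) is Section 1.1. In case (c), regard the collinear links as one sensor, whose measurements are preserved by their common reflection. Lemma 2 applies because $1/2+1/4<1$.

Suppose none of the conditions holds. We can select four transmitters whose bearings are not all commensurable, with no three on a line through the receiver. If there are at least three baselines, take an incommensurable pair, a transmitter on a third line, and any fourth. If there are only two baselines, take two transmitters from each.

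Let $\mu$ be a nonzero weighting invisible to these four links. We will derive an equation for their distances.

*Step 1: moments.* Use the target coordinates $\alpha=-p/v$ and $u=1/v$. For link $i$, the second parameter in (1) is $\beta=\alpha+ut_i$. Put $\omega_i=t_i/\bar t_i$, and define finitely supported functions on $\mathbb C\setminus\{0\}$ by
$$M_n(u)=\sum_\alpha\mu(\alpha,u)\alpha^n,\qquad M_n^*(u)=\overline{M_n(\bar u)}.$$
By Vandermonde's determinant, some $M_n$ is nonzero. Let $n\ge0$ be the least such index.

The half-turn exchanges $\alpha$ and $\beta$, and the baseline reflection conjugates both. For fixed $u\ne0$ and an integer $q\ge0$, let
$$G(\alpha,\beta)=\Big(\frac{\alpha+\beta}{2}\Big)^q\,\mathbf 1\{\beta-\alpha=\pm ut_i\}.$$
Then $G(\alpha,\beta)+G(\bar\alpha,\bar\beta)$ is $V_i$-invariant, so its sum against $\mu$ vanishes by Lemma 1.

Taking $q=n$ gives
$$M_n(u)+M_n(-u)+M_n^*(u\omega_i)+M_n^*(-u\omega_i)=0.$$
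The even part of $M_n^*$ is thus invariant under multiplication of its argument by each $\omega_i/\omega_j$. One of these rotations has infinite order. Finite support forces the even part to vanish, so $M_n^*$ and $M_n$ are odd.

Taking $q=n+1$ now gives
$$E(u)+t_iL(u)+E^*(u\omega_i)+\bar t_iL^*(u\omega_i)=0, \tag{7}$$
where
$$E(u)=M_{n+1}(u)+M_{n+1}(-u),\qquad L(u)=(n+1)uM_n(u).$$
The starred functions are formed in the same way from the starred moments. Note that $L\ne0$.

*Step 2: elimination.* The operators $T_if(u)=f(u\omega_i)$ commute. Multiplying the four equations (7) by their adjugate matrix yields $\Delta L=0$, where
$$\Delta=\det\big[\,1,\ t_i,\ T_i,\ \bar t_iT_i\,\big]_{i=1}^4
=\sum_{i<j}(\bar t_i-\bar t_j)(t_l-t_m)T_iT_j. \tag{8}$$
In each summand, $(i,j,l,m)$ is an even permutation of $(1,2,3,4)$.

The $\omega_i$ and the support of $L$ generate a group isomorphic to $U\times\mathbb Z^s$, with $U$ finite abelian. Its complex group algebra is a product of Laurent polynomial rings, one for each character of $U$. In some factor $L$ is nonzero, and there $\Delta$ must vanish.

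In that factor, $T_i$ becomes $\chi_iz_i$, where $\chi_i$ is a root of unity and $z_i$ is a monomial. We have $z_i=z_j$ exactly when $\phi_i$ and $\phi_j$ are commensurable.

*Step 3: the leading coefficient.* Order monomials lexicographically, and relabel so that $z_1\ge z_2\ge z_3\ge z_4$. If $z_2>z_3$, the leading monomial of (8) occurs in only one summand and cannot cancel. Hence $z_2=z_3$. The four monomials are not all equal, so after reversing the order if necessary, we may assume $z_1>z_2$. The coefficient of $z_1z_2$ gives
$$\sum_{(j,l,m)}\chi_j(\bar t_1-\bar t_j)(t_l-t_m)=0. \tag{9}$$
The sum is over the cyclic permutations of $(2,3,4)$, with $\chi_4$ replaced by zero if $z_4<z_3$.

For fixed bearings, (9) is a polynomial equation in the distances. Suppose it held identically. The coefficients of $d_1d_2$, $d_1d_3$ and $d_1d_4$ would force $\chi_2=\chi_3=\chi_4\ne0$. The other coefficients would then force $\sin(\phi_j-\phi_l)=0$ for $j,l\in\{2,3,4\}$. This contradicts our selection of transmitters.

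Thus (9) defines a null set of distances. There are only countably many choices of labels and roots of unity, which completes the proof. ∎

**Example.** The exceptional distances cannot be dropped from Theorem 6. Put three transmitters at the vertices of an equilateral triangle and the receiver elsewhere on its circumcircle. Then a ghost pair exists for *every* position of a fourth transmitter.

Indeed, the first three baselines meet at $60^\circ$, so their reflections generate a dihedral group $D$ of order 6. The three perpendicular bisectors generate another such group $D'$ about the circumcenter. The function $\det$, restricted to any coset $D\gamma$ or $D'\gamma$, gives a weighting invisible to all three links.

These functions are linearly independent. A dependence would produce a nonzero function whose finite support is invariant under both groups. But the groups have no common fixed point, so together they generate an infinite group.

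Apply Theorem 1 with $K=D\cup D'\cup V_4$. The cosets meeting $F$ supply at least $|F|/3$ independent functions, supported in a set of size $(1+O(\epsilon))|F|$ containing $F$. The fourth link imposes at most $(1/4+O(\epsilon))|F|$ equations on their span. A nonzero integer solution remains, and it gives a ghost pair as in Lemma 2.

## 7. Conclusions

For moving constant-velocity targets in the plane, a bistatic link has a four-element ambiguity group, whereas a monostatic radar or direction finder has an infinite one. This difference leads to three results:

1. For almost every antenna placement, all finite fleets, counted with multiplicity, are identifiable exactly when there are at least four bistatic links.
2. Every passive radar with one receiver and three transmitters has a ghost pair of bounded size.
3. With one receiver, the three conditions of Theorem 6 are the only obstructions for all bearings and almost all distances.

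The uniqueness results concern exact measurements. Section 1.1 shows that small fleets can come close to ambiguity at finite range resolution. We do not claim that 11,264 is the least possible bound, and we have not classified the exceptional distances in Theorem 6. Including altitude would require a different counting argument, since Theorem 1 does not apply to the rotation group in three dimensions.
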